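# Worst-Case Investment without Forecasts: Sharp Bounds for Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Korn–Wilmott worst-case portfolio problem in the market of Desmettre, Merkel, Mickel and Steinicke: logarithmic utility, one risky asset, no short sales, continuous stochastic coefficients, and ordinary jumps smaller than the crash. Its solution requires the horizon, the law of the future coefficients and the maximal number of crashes. We determine what an investor loses who only observes the coefficients and the crashes up to the present. The benchmark is the optimal worst-case utility loss for the realized coefficient path, had that path been known in advance. For one crash, a strategy defined by a forward equation loses at most
$$C^*=\sin^2\theta\,\exp(4\cos^2\theta)=2.5746\ldots,\qquad \theta=\sin 2\theta>0,$$
times the benchmark, for every path and every horizon. No smaller factor is possible. For an unknown number $n$ of crashes, a second strategy exceeds the $n$-crash benchmark by at most $\log n+O(1)$ times the one-crash benchmark, and the coefficient of $\log n$ is optimal. For stationary, ergodic and suitably integrable coefficients, this strategy attains the optimal long-run worst-case loss rate at every positive crash frequency.

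## 1. Introduction

The crash model of Hua and Wilmott [11] assigns no probabilities to crashes. It only bounds their number and height, and it judges a strategy by the least favourable scenario. The optimal strategies nevertheless rely on a good deal of knowledge about the future. They are computed backwards from a known horizon, with a known model for the coefficients, and they drop all protection once a known number of crashes has occurred.

Korn and Wilmott [17] solved the problem for logarithmic utility and constant coefficients. Korn and Menkens [14], Korn and Steffensen [16] and Seifried [19] developed the indifference, HJB and martingale methods for it. Later work relaxed some of the required knowledge. Belak, Christensen and Menkens [1] allow a random number of crashes, announced by warnings at random times. Desmettre, Korn, Ruckdeschel and Seifried [3] treat an unknown crash height through an efficiency criterion, and Korn and Müller [15] use a relative worst-case loss for stress scenarios.

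Our starting point is the work of Desmettre, Merkel, Mickel and Steinicke [4] on stochastic excess return and volatility. They introduce the utility crash exposure and characterize indifference strategies by a backward stochastic differential equation. They prove optimality when the indifference strategy stays below the Merton strategy. Their equation shows that a crash threat destroys the myopia of the logarithmic investor. Without the threat she needs only today's coefficients, and with it she needs the law of all future ones. We ask how well she can do with no forecast at all.

Such questions belong to the theory of online algorithms. The closest problem known to us is multislope ski rental. For it, Lotker, Patt-Shamir and Rawitz [18] obtain the competitive ratio $e/(e-1)$ in the additive case and $e$ in the non-additive case. Their idea of spending at a fixed multiple of the offline optimum also underlies our first strategy. Our benchmark, however, solves a nonlinear backward equation, and the sharp constant is a different one. Our second strategy is of follow-the-leader type [13], and logarithmic regret for curved losses is familiar from [2, 10]. Finally, the equations for $n$ crashes have the form of the dynamic pricing equations of Gallego and van Ryzin [7]. For stationary demand, Jasin [12] and Wang and Wang [20] show that the gap between the dynamic and the static pricing problem has logarithmic order. We need this gap for arbitrary coefficient paths and with its sharp coefficient.

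We work in the market of [4], recalled in Section 2. Let $m^n_T$ be the optimal worst-case loss of expected utility under at most $n$ crashes when the coefficient path on $[0,T]$ is known in advance, and put $m_T=m^1_T$. We prove the following.

- **One crash.** An explicit strategy uses neither the horizon nor any law, and its loss is at most $C^*m_T$ on every path. The constant is optimal even for randomized strategies that know the horizon (Theorem 5).
- **Related constants.** The sharp factor is $2$ if only the horizon is unknown in a Black–Scholes market. It is $e$ for general convex costs of limiting the exposure (Propositions 8 and 9).
- **Unknown number of crashes.** An explicit strategy uses neither the horizon, nor any law, nor $n$. Its loss is at most $m_T^n+(\log n+K)m_T$, with an absolute constant $K$. The coefficient of $\log n$ is optimal even for a known horizon and known constant coefficients (Theorem 10).
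- **Stochastic models.** For stationary ergodic coefficients satisfying the integrability assumption (A), the second strategy is asymptotically optimal among all strategies when $n$ grows proportionally to $T$ (Corollary 14).

Theorems 5 and 10 need no comparison between an indifference strategy and the Merton strategy. They thus apply to the Heston and Kim–Omberg examples for which [4] gives no guarantee. For random coefficients, $\mathbb E[m_T]$ can exceed the optimal loss of an investor who knows the model. We bound this difference, and we show that no model-independent strategy is within a constant factor of that loss in all models.

Section 2 sets up the model and Section 3 computes the benchmark. Sections 4 and 5 treat one crash and an unknown number of crashes. Section 6 turns to stochastic models and examples. Appendices A and B contain the proofs of sharpness.

## 2. Market Model and the Loss from Crashes

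Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. Let $W$ be a Brownian motion and $\nu$ a Poisson random measure relative to this filtration, which is otherwise arbitrary. The intensity of $\nu$ is $dt\,\vartheta(dq)$, where $\vartheta$ is carried by $(0,\bar q]$ and $\int q\,\vartheta(dq)<\infty$. Between crashes,
$$dB_t=B_tr_t\,dt,\qquad dS_t=S_{t-}\Big[(r_t+\lambda_t)\,dt+\sigma_t\,dW_t-\int q\,\nu(dt,dq)\Big].$$
Here $r$ is progressively measurable, and $\lambda$ and $\sigma>0$ are continuous and adapted. A crash multiplies $S$ by $1-\ell$, where
$$\bar q<\ell<1 .$$
The model without jumps is the case $\vartheta=0$, $\bar q=0$. Put
$$\Phi_t(p)=r_t+\lambda_tp-\tfrac12\sigma_t^2p^2+\int\log(1-pq)\,\vartheta(dq).$$
The Merton strategy $\pi^M_t$ is the maximizer of this strictly concave function over $0\le p\le1/\bar q$. It is a continuous function of $(\lambda_t,\sigma_t)$, see [4, Section 3]. Statements about expectations are made under the assumption
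$$\mathbb E\int_0^T\big(|r_t|+|\lambda_t|+\sigma_t^2+\lambda_t\pi_t^M\big)\,dt<\infty\quad\text{for all }T.\tag{A}$$

**Definition 1.**

1. A *scenario* with at most $n$ crashes is a sequence of stopping times $\tau_1\le\dots\le\tau_n$ with values in $[0,T]\cup\{\infty\}$ whose finite values are distinct. We write $\Theta_n$ for the set of these scenarios and $N_t$ for the number of crashes in $[0,t]$, with $N_{0-}=0$.
2. A *strategy* consists of predictable processes $\pi^k_t(t_1,\dots,t_k)$, $k\ge0$, jointly measurable in the parameters, with values in $[0,\pi^M_t\vee\ell^{-1}]$. The fraction of wealth in the risky asset is $\pi_t=\pi^k_t(\tau_1,\dots,\tau_k)$ with $k=N_{t-}$.
3. A *rule* is a strategy given by the same measurable functional in all markets with given $T,\ell,\vartheta$. Its position at time $t$ may depend on $(r_s,\lambda_s,\sigma_s,W_s)_{s\le t}$, on the jumps and crashes before $t$, and on an independent random seed.

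Following [4], the *utility crash exposure* is $\Upsilon_t=-\log(1-\ell\pi_t)$. We set $\Upsilon_t=\infty$ if $\ell\pi_t\ge1$, since a crash then means ruin. Define
$$A_t=\int_0^t\big(\Phi_s(\pi^M_s)-\Phi_s(\pi_s)\big)\,ds,\qquad D_t=A_t+\sum_{\tau_i\le t}\Upsilon_{\tau_i}.\tag{1}$$

**Lemma 2.** *Let $X$ be the investor's wealth, and let $X^M$ be the wealth of the Merton strategy without crashes. Then $\mathbb E[\log X_T]=\mathbb E[\log X^M_T]-\mathbb E[D_T]$.*

*Proof.* As in [4, Lemma 6], Itô's formula gives
$$\log X_T=\log X_0+\int_0^T\Phi_t(\pi_t)\,dt-\sum_{\tau_i\le T}\Upsilon_{\tau_i}+\int_0^T\pi_t\sigma_t\,dW_t+\int_0^T\!\!\int\log(1-\pi_tq)\,\tilde\nu(dt,dq),$$
where $\tilde\nu$ is the compensated measure. For $p\le1/\ell$, the term $|\log(1-pq)|$ is at most a constant times $q$. For $p\le\pi^M_t$, the inequality $\Phi_t'\ge0$ on $[0,\pi_t^M)$ yields
$$\sigma_t^2p^2+\int|\log(1-pq)|\,\vartheta(dq)\le\lambda_t\pi^M_t .$$
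By (A), both stochastic integrals therefore have mean zero. ∎

The worst-case problem is thus to minimize the *worst-case loss*. We write
$$L^n_T(\pi)=\sup_{\Theta_n}\mathbb E[D_T],\qquad L^n_T=\inf_\pi L^n_T(\pi).\tag{2}$$
For one crash we put $J_t=\Upsilon_t+A_t$, computed from the pre-crash process $\pi^0$. A crash at time $t$ gives $D_T\ge J_t$, with equality if the investor then switches to $\pi^M$. Without a crash, $D_T=A_T\le J_T$.

For $y\ge0$ let $\bar\pi(y)=(1-e^{-y})/\ell$ be the position with exposure $y$. *Investing with cap $y$* means holding $\pi^M_t\wedge\bar\pi(y)$. Its running cost and the corresponding marginal saving are
$$g_t(y)=\Phi_t(\pi^M_t)-\Phi_t\big(\pi^M_t\wedge\bar\pi(y)\big),\qquad h_t(y)=-\partial_yg_t(y)=\frac{e^{-y}}{\ell}\,\Phi_t'(\bar\pi(y))^+.\tag{3}$$
Both are continuous in $(t,y)$, they vanish at the same points, and $0\le h_t(y)\le\lambda_t^+e^{-y}/\ell$.

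**Lemma 3.** *The functions $g_t$, $h_t$ and $\sqrt{g_t}$ are convex and nonincreasing on $[0,\infty)$. For every strategy and all $x,y,\kappa\ge0$, with the convention $0\cdot\infty=0$,*
$$\dot A_t+h_t(x)\Upsilon_t\ \ge\ g_t(x)+h_t(x)x,\tag{4}$$
$$g_t(y)+\kappa h_t(x)y\ \ge\ (2\kappa-\kappa^2)g_t(x)+\kappa h_t(x)x.\tag{5}$$

*Proof.* We drop $t$. We have $\ell h(y)=\chi(e^{-y})^+$, where
$$\chi(w)=\Big(\lambda-\frac{\sigma^2}{\ell}\Big)w+\frac{\sigma^2}{\ell}w^2-\int\frac{qw}{1-q/\ell+wq/\ell}\,\vartheta(dq).$$
Since $q<\ell$, the integrand is concave in $w\in[0,1]$. Hence $\chi^+$ is convex. It is nonnegative and vanishes at $0$, so it is nondecreasing. Therefore $h$ is convex and nonincreasing, and so is $g$.

On the interval where $h>0$, the function $h$ is smooth and $h'<0$. Bounding $h$ below by its tangent at $x$ gives
$$g(x)\ge\int_x^\infty h(y)\,dy\ge\frac{h(x)^2}{2|h'(x)|}.$$
This says $2gg''\ge(g')^2$, so $\sqrt g$ is convex on that interval. It is continuous and vanishes to the right of the interval, so it is convex everywhere.

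If $\Upsilon<\infty$, then $\dot A\ge g(\Upsilon)$, and (4) follows from the convexity of $g$. If $\Upsilon=\infty$, then (4) is trivial unless $h(x)=0$, and in that case $g(x)=0$.

Inequality (5) is trivial if $g(x)=0$. Otherwise, by the convexity of $\sqrt g$,
$$g(y)\ge2\kappa\sqrt{g(x)}\sqrt{g(y)}-\kappa^2g(x)\ge(2\kappa-\kappa^2)g(x)-\kappa h(x)(y-x).\qquad∎$$

We extend $g_t$ to $y<0$ by $g_t(y)=g_t(0)-h_t(0)y$. On each path, $g$ is then Lipschitz in $y$, locally uniformly in $t$. The integral equations below therefore have unique solutions and obey the usual comparison principle.

## 3. The Problem with a Known Coefficient Path

For each path, define $V^0=0$ and
$$V^k_t=\int_t^Tg_s\big(V^k_s-V^{k-1}_s\big)\,ds,\qquad m^n_T=V^n_0,\qquad m_T=m^1_T.\tag{6}$$
This is the indifference system of [17, 14, 16], written for exposures and capped at the Merton strategy. The number $m_T^n$ depends only on the coefficients up to time $T$. We include a verification because its construction is used again later.

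**Proposition 4.**

(a) *We have $V^k\ge V^{k-1}$. Moreover, for $s\le t$,*
$$0\le m_t-m_s\le\int_s^tg_u(0)\,du.\tag{7}$$

(b) *For every strategy and every $\omega$, the supremum of $D_T$ over all choices of at most $n$ crash times is at least $m^n_T$. In particular, $\sup_{t\le T}J_t\ge m_T$.*

(c) *If $(\lambda_t,\sigma_t)_{t\le T}$ is $\mathcal F_0$-measurable, for instance deterministic, then $L^n_T=\mathbb E[m^n_T]$.*

*Proof.* (a) Clearly $V^1\ge V^0$. The general case follows by induction and comparison, since $g_t$ is nonincreasing. The solution $V^1$ for horizon $t$ takes a value in $[0,\int_s^tg_u(0)\,du]$ at time $s$. The backward flow preserves order and does not increase distances. This gives (7).

(b) Fix $\omega$. On an auxiliary space, let the crashes be the jumps of a counting process $\hat N\le n$ with intensity
$$\hat\eta_t=h_t(\hat y_t)\mathbf 1_{\{\hat N_{t-}<n\}},\qquad\text{where }\hat y_t=V_t^{k}-V^{k-1}_t\text{ and }k=n-\hat N_{t-}.$$
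The process $V_t^{n-\hat N_t}$ goes from $m^n_T$ to $0$. Up to the $n$th jump, it decreases at rate $g_t(\hat y_t)$ and drops by $\hat y_t$ at each jump. Hence
$$m^n_T=\hat{\mathbb E}\int_0^T\mathbf 1_{\{\hat N_{t-}<n\}}\big(g_t(\hat y_t)+\hat\eta_t\hat y_t\big)\,dt.\tag{8}$$
By (4), this is at most $\hat{\mathbb E}\int_0^T(\dot A_t+\hat\eta_t\Upsilon_t)\,dt=\hat{\mathbb E}[D_T]$.

(c) Construct $\hat N$ from independent exponential variables, letting the next jump occur when the integrated intensity reaches the next of them. For fixed values of these variables, the jump times form a scenario. Averaging over the variables gives $L^n_T(\pi)\ge\mathbb E[m^n_T]$.

Conversely, invest with cap $V^k-V^{k-1}$ while $k\ge1$ crashes remain, and hold $\pi^M$ when none remains. Then $D_t+V_t^{n-N_t}$ is nonincreasing, so $D_T\le m^n_T$. ∎

## 4. A Single Crash

### 4.1. The Forward Strategy

Let $\theta=0.9477\ldots$ be the positive root of $\theta=\sin2\theta$, and put
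$$u_0=2\theta\cot\theta=4\cos^2\theta,\qquad C^*=e^{u_0}\sin^2\theta=2.5746\ldots\tag{9}$$
At time $t$ the investor can compute $m_t$ from her observations. She allows herself the total loss $C^*m_t$, subtracts the running cost already paid, and uses the rest as her cap:
$$R_t=C^*m_t-\int_0^tg_s(R_s)\,ds.\tag{10}$$
This equation is unstable, since a smaller cap raises the running cost, which lowers the cap further. The main point is that $R$ nevertheless never becomes negative.

**Theorem 5.**

(a) *The solution of (10) is continuous, adapted and nonnegative. Let $\pi^*$ invest with cap $R_t$ up to the crash and hold $\pi^M$ afterwards. This rule does not depend on $T$, and on every path*
$$J_t\le C^*m_t\quad\text{for all }t\ge0.$$
*Consequently $L^1_T(\pi^*)\le C^*\,\mathbb E[m_T]$ for every $T$. If the coefficient path is $\mathcal F_0$-measurable, then $L^1_T(\pi^*)\le C^*L^1_T$.*

(b) *Fix $T,\ell,\vartheta$ and $C<C^*$. There is a constant volatility $\sigma$ such that every rule $\pi$ satisfies $L^1_T(\pi)>C\,m_T=C\,L_T^1$ for some deterministic continuous excess return $\lambda$.*

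Part (b) is proved in Appendix A. The hard markets are bubbles, in which the excess return grows like $1/(T-t)$ and disappears at an unknown time.

### 4.2. A Weighted Inequality for the Benchmark

We bound $m_t$ from below for all horizons at once and then average over the horizon. The method resembles Pólya's proof of Carleman's inequality [9]. The weights must balance the two terms on the right of (5), and this determines $\theta$.

**Lemma 6.** *There is a nondecreasing $C^1$ function $\psi:[0,\infty)\to(0,1]$ such that $\kappa=\psi'/\psi$ is bounded and*
$$\int_0^\infty e^{-u}\psi\,\kappa\,du=\int_0^\infty e^{-u}\psi\,(2\kappa-\kappa^2)\,du=\frac1{C^*}.\tag{11}$$

*Proof.* For $0\le u\le u_0$, put $\varphi=\theta-\frac u2\tan\theta\in[0,\theta]$ and
$$\psi(u)=\frac{e^u\sin^2(\theta+\varphi)}{C^*}.$$
Then $\psi>0$, $\psi(u_0)=1$, and
$$\kappa(u)=1-\tan\theta\cot(\theta+\varphi)=\frac{\sin\varphi}{\cos\theta\,\sin(\theta+\varphi)}\ge0.$$
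Since $\kappa(u_0)=0$, setting $\psi=1$ on $[u_0,\infty)$ gives a $C^1$ function. Using $|du|=2\cot\theta\,|d\varphi|$, we find
$$C^*\!\int_0^\infty\! e^{-u}\psi\kappa\,du=\frac{2}{\sin\theta}\int_0^\theta\sin\varphi\,\sin(\theta+\varphi)\,d\varphi=\theta\cot\theta-\cos2\theta,$$
$$C^*\!\int_0^\infty\! e^{-u}\psi\kappa^2\,du=\frac2{\sin\theta\cos\theta}\int_0^\theta\sin^2\varphi\,d\varphi=\frac{2\theta}{\sin2\theta}-1.$$
Both expressions equal $1$, because $\theta=\sin2\theta$. ∎

**Proposition 7.** *Fix a path and a bounded measurable function $x:[0,T]\to[0,\infty)$. Put $\eta_t=h_t(x_t)$ and $H_t=\int_0^t\eta_s\,ds$. Then*
$$\int_0^Te^{-H_t}\big(g_t(x_t)+\eta_tx_t\big)\,dt\ \le\ C^*\int_0^Te^{-H_t}\,dm_t.\tag{12}$$

*Proof.* For $u\ge0$ let $t(u)=\max\{t\le T:H_t\le u\}$. By Fubini's theorem,
$$\int_0^Te^{-H_t}\,dm_t=\int_0^\infty e^{-u}m_{t(u)}\,du.$$
Fix $u$, and let $y\ge0$ solve $-\dot y_s=g_s(y_s)$ with $y_{t(u)}=0$. Then $y_0=m_{t(u)}$. With $\psi$ and $\kappa$ evaluated at $u-H_s$, we have almost everywhere
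$$\frac d{ds}\big[\psi(u-H_s)\,y_s\big]=-\psi\,\big[g_s(y_s)+\kappa\eta_sy_s\big].$$
Integrate over $[0,t(u)]$, and use $\psi(u)\le1$ and (5). This gives
$$m_{t(u)}\ge\psi(u)y_0\ge\int_0^T\mathbf 1_{\{H_s\le u\}}\,\psi\,\big[(2\kappa-\kappa^2)g_s(x_s)+\kappa\eta_sx_s\big]\,ds.$$
Now integrate against $e^{-u}du$, exchange the integrals and shift $u$ by $H_s$. By (11), the right side becomes $1/C^*$ times the left side of (12). ∎

*Proof of Theorem 5(a).* By (7), $m$ is continuous and nondecreasing. It is adapted, so $R$ is continuous and adapted.

Fix a path and $T$, and apply Proposition 7 with $x_t=R_t^+$. Because $g_t$ is affine on $(-\infty,0]$, we have $g_t(R_t)+\eta_tR_t=g_t(x_t)+\eta_tx_t$. Hence (10) and (12) give
$$e^{-H_T}R_T=C^*\int_0^Te^{-H_t}\,dm_t-\int_0^Te^{-H_t}\big(g_t(x_t)+\eta_tx_t\big)\,dt\ge0.$$
So $\pi^*$ is well defined. Before the crash it satisfies $\Upsilon_t\le R_t$ and $\dot A_t=g_t(R_t)$. Therefore $J_t\le C^*m_t\le C^*m_T$ for $t\le T$. The last assertion follows from Proposition 4(c). ∎

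### 4.3. The Constants $2$ and $e$

The factor improves when the Merton strategy is constant, as in the Heston model with a linear market price of risk.

**Proposition 8.** *Assume that there are no jumps and that $\pi^M>0$ is constant. The pre-crash strategy given by*
$$\dot\pi_t=\frac{\sigma_t^2}{2\ell}(1-\ell\pi_t)(\pi^M-\pi_t)^2,\qquad\pi_0=0,$$
*satisfies $J_t=2m_t$ for all $t$. If in addition $\sigma$ is constant and $\ell\pi^M\le1$, then no single strategy satisfies $L^1_T(\pi)\le Cm_T$ for all $T$ with a constant $C<2$.*

This is the differential equation of Korn and Wilmott with time reversed.

In the other direction, the improvement from $e$ to $C^*$ comes from the convexity of $\sqrt{g_t}$, as the next result shows.

**Proposition 9.** *Consider all continuous functions $g_t(y)\ge0$ that are convex, nonincreasing and Lipschitz in $y\ge0$, locally uniformly in $t$. Extend them affinely to $y<0$. Define $m$ by (6), and define $R$ by (10) with $C$ in place of $C^*$. Then $R\ge0$ for all such $g$ if and only if $C\ge e$.*

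This class contains, for example, the costs that arise under a borrowing limit. Both propositions are proved in Appendix A.

## 5. An Unknown Number of Crashes

### 5.1. The Strategy

For $s\le t$ and $z>0$, consider the best constant cap on $[s,t]$ against $z$ crashes:
$$\Sigma_{s,t}(z)=\min_{y\ge0}\Big\{zy+\int_s^tg_u(y)\,du\Big\},\qquad y_{s,t}(z)=\min\Big\{y\ge0:\int_s^th_u(y)\,du\le z\Big\}.\tag{13}$$
The function $y\mapsto\int_s^th_u(y)\,du$ is convex and tends to $0$, so it is strictly decreasing where it is positive. Hence $y_{s,t}(z)$ is the unique minimizer, and it is continuous in $(s,t,z)$. The envelope theorem gives
$$\partial_z\Sigma_{s,t}(z)=y_{s,t}(z),\qquad\partial_t\Sigma_{s,t}(z)=g_t(y_{s,t}(z)),\qquad\partial_s\Sigma_{s,t}(z)=-g_s(y_{s,t}(z)).$$

Let $\pi^\circ$ be the rule that invests at time $t$ with cap
$$y_{0,t}(N_{t-}+1).$$
This is the constant cap that would have been best so far, had there been one more crash.

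Define $\tilde m_T$ in the same way as $m_T$, with $g_t$ replaced by $\tilde g_t(y)=g_t(y)-g_t(\infty)$. The two numbers agree when $\ell\pi^M\le1$. In general $\tilde g_t(y)\le g_t(y)\wedge(\lambda_t^+e^{-y}/\ell)$, so comparison gives
$$\tilde m_T\le\min\Big\{m_T,\ \log\Big(1+\frac1\ell\int_0^T\lambda_t^+\,dt\Big)\Big\}.\tag{14}$$

**Theorem 10.**

(a) *There is an absolute constant $K$ with the following property. On every path, for every $T$, every $n\ge1$ and every choice of at most $n$ crash times, the rule $\pi^\circ$ satisfies*
$$D_T\le m^n_T+(\log n+K)\,\tilde m_T.$$
*In particular, $L^n_T(\pi^\circ)\le\mathbb E[m^n_T]+(\log n+K)\,\mathbb E[m_T]$.*

(b) *For every $c<1$ there is a Black–Scholes market with $\tilde m_T=m_T$ in which the following holds. For every constant $K'$ and all sufficiently large $T$, every strategy $\pi$ satisfies*
$$L^n_T(\pi)>m^n_T+(c\log n+K')\,m_T\quad\text{for some }n\ge1.$$

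Part (b) is proved in Appendix B. The strategies there know the horizon and the coefficients. Thus, in the worst case over markets, ignorance of these data adds nothing to the leading cost of not knowing $n$.

### 5.2. Analysis of the Static Problem

For $z\ge2$ put
$$\beta(z)=\frac{z}{(z-1)(z-\log z)}=\frac1{z-1}+\frac{\log z}{(z-1)(z-\log z)}.$$
The last term is summable over the integers. Hence $\sum_{i=2}^n\beta(i)\le\log n+K_0$ for an absolute constant $K_0$.

**Lemma 11.** *Let $0\le s\le t\le T$.*

(a) *We have $y_{s,t}(z)\le\tilde m_T/(1-e^{-z})$. In particular, $y_{s,t}(z)\le2\tilde m_T$ for $z\ge1$.*

(b) *We have $\Sigma_{s,t}(1)\le2\tilde m_T+\int_s^tg_u(\infty)\,du$.*

(c) *For $z\ge2$, the function $y_{s,t}$ is Lipschitz on $[z,\infty)$ with constant $\beta(z)\tilde m_T$.*

*Proof.* Let $v$ solve $-\dot v_u=\tilde g_u(v_u)$ with $v_T=0$, so that $0\le v\le v_0=\tilde m_T$.

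(a) Put $x=y_{0,T}(z)\ge y_{s,t}(z)$. We may assume $x>0$, and then $\int_0^Th_u(x)\,du=z$. By convexity, $\tilde g_u(v_u)\ge h_u(x)(x-v_u)$. Thus $(x-v_u)\exp(-\int_0^uh_w(x)\,dw)$ is nondecreasing in $u$. This gives $x-\tilde m_T\le xe^{-z}$.

(b) Take $y=\tilde m_T$ in (13), and use $\int_0^T\tilde g_u(\tilde m_T)\,du\le\int_0^T\tilde g_u(v_u)\,du=\tilde m_T$.

(c) The epigraph of $y_{s,t}$ is $\{(z,y):y\ge0,\ \int_s^th_u(y)\,du\le z\}$, which is convex by Lemma 3. So $y_{s,t}$ is convex, nonnegative and nonincreasing. Its slopes on $[z,\infty)$ are therefore at most $y_{s,t}(\log z)/(z-\log z)$ in absolute value. Now apply (a). ∎

*Proof of Theorem 10(a).* We compare both $D_T$ and $m^n_T$ with $\Sigma_{0,T}(n)$.

*Step 1: the strategy.* Suppose that $j\le n$ crashes occur. After $i$ crashes, the running cost is $\partial_t\Sigma_{0,t}(i+1)$. The $i$th crash costs at most $y_{0,\tau_i}(i)$. Summing these costs gives
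$$D_T\le\Sigma_{0,T}(j+1)+\sum_{i=1}^j\Big[y_{0,\tau_i}(i)-\int_i^{i+1}y_{0,\tau_i}(z)\,dz\Big].$$
By Lemma 11, the first bracket is at most $2\tilde m_T$, and for $i\ge2$ the $i$th bracket is at most $\frac12\beta(i)\tilde m_T$. Also $\Sigma_{0,T}(j+1)\le\Sigma_{0,T}(n+1)\le\Sigma_{0,T}(n)+2\tilde m_T$. Hence
$$D_T\le\Sigma_{0,T}(n)+\Big(4+\frac12\sum_{i=2}^n\beta(i)\Big)\tilde m_T.\tag{15}$$

*Step 2: the benchmark.* Put $d_1=d_2=2\tilde m_T$ and $d_k=\frac12\beta(k-1)\tilde m_T$ for $k\ge3$. Define
$$U^k_t=\Sigma_{t,T}(k)-d_1-\dots-d_k.$$
We show by induction that $U^k\le V^k$. For $k=1$, Lemma 11(b) gives $U^1_t\le\int_t^Tg_u(\infty)\,du\le V^1_t$. For $k\ge2$, the induction hypothesis and Lemma 11 give
$$U^k_t-V^{k-1}_t\le U^k_t-U^{k-1}_t=\int_{k-1}^ky_{t,T}(z)\,dz-d_k\le y_{t,T}(k).$$
Since $g_t$ is nonincreasing, it follows that
$$-\dot U^k_t=g_t(y_{t,T}(k))\le g_t(U^k_t-V_t^{k-1}),\qquad U^k_T\le0.$$
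Comparison with (6) yields $U^k\le V^k$. At $t=0$ we obtain
$$\Sigma_{0,T}(n)\le m^n_T+\Big(4+\frac12\sum_{i=2}^n\beta(i)\Big)\tilde m_T.$$
Together with (15), this proves the assertion with $K=8+K_0$. ∎

## 6. Stochastic Market Models

### 6.1. Comparison with an Investor Who Knows the Model

When the coefficients are revealed gradually, the crash cannot be timed with knowledge of their future. The optimal loss $L_T^1$ may then be smaller than $\mathbb E[m_T]$. The next result bounds this effect for any filtration and any correlation between coefficients and prices.

**Corollary 12.** *We have $L^1_T\ge\sup_{x>0}x\,\mathbb P(m_T>x)$. If $m_T$ has a positive median, then*
$$L^1_T(\pi^*)\le2C^*\,\frac{\mathbb E[m_T]}{\operatorname{median}(m_T)}\,L^1_T.$$
*If $m_T$ is bounded by a constant $\bar m$ and $L^1_T>0$, then*
$$L^1_T(\pi^*)\le C^*L^1_T\big(1+\log^+(\bar m/L^1_T)\big).$$

*Proof.* Fix a strategy and $x,\delta>0$. By Proposition 4(b), the projection onto $\Omega$ of the optional set $\{(t,\omega):t\le T,\ J_t>x\}$ contains $\{m_T>x\}$. The optional section theorem [5] gives a stopping time $\tau$ with $J_\tau>x$ on $\{\tau<\infty\}$ and $\mathbb P(\tau<\infty)\ge\mathbb P(m_T>x)-\delta$. Since losses are nonnegative, the first claim follows. The other two follow from Theorem 5(a), the last one by integrating $\mathbb P(m_T>x)\le1\wedge(L^1_T/x)$ over $[0,\bar m]$. ∎

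Some dependence on the model is unavoidable here. The following is proved in Appendix A.

**Proposition 13.** *For every rule $\pi$ and every $C<\infty$, there is a market with $L^1_T(\pi)>C\,L^1_T$.*

With a positive frequency of crashes in an ergodic market, knowledge of the model has no value at leading order.

**Corollary 14.** *Let $(\lambda,\sigma)$ be stationary and ergodic, assume (A), and let $n_T/T\to z\in(0,\infty)$. Then*
$$\lim_{T\to\infty}\frac{L^{n_T}_T(\pi^\circ)}T=\lim_{T\to\infty}\frac{L_T^{n_T}}T=\min_{x\ge0}\big\{zx+\mathbb E[g_0(x)]\big\}.$$

*Proof.* The minimizer is $x^*=\min\{x\ge0:\mathbb E[h_0(x)]\le z\}$. We have $\mathbb E[\Sigma_{0,T}(n)]\le nx^*+T\,\mathbb E[g_0(x^*)]$. By (14) and Jensen's inequality, $\mathbb E[\tilde m_T]=O(\log T)$. So (15) gives the upper bound for $\pi^\circ$.

For the lower bound take $x>x^*$, so that $\mathbb E[h_0(x)]<z$. Let $N$ be a Cox process with intensity $h_t(x)$, built from independent exponential variables. Use its first $n_T$ points as crashes. As in Proposition 4(c), this is a mixture of scenarios. By (4), every strategy satisfies
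$$L^{n_T}_T(\pi)\ge\mathbb E\Big[\mathbf 1_{\{N_T<n_T\}}\int_0^T\big(g_t(x)+xh_t(x)\big)\,dt\Big].$$
The ergodic theorem gives $\mathbb P(N_T<n_T)\to1$. Together with Fatou's lemma, it also gives
$$\liminf_{T\to\infty}L_T^{n_T}/T\ge\mathbb E[g_0(x)]+x\,\mathbb E[h_0(x)].$$
Let $x\downarrow x^*$ and use $x^*\mathbb E[h_0(x^*)]=zx^*$. ∎

### 6.2. Examples

Assumption (A) holds in the Bates, Heston and Kim–Omberg examples of [4, Section 7]. For the Heston model with constant excess return, this uses the strict Feller condition. Theorems 5(a) and 10(a) apply to all of these examples. Corollary 14 applies when the factor process starts in its invariant law.

Without jumps, the rule $\pi^\circ$ takes a simple form. It holds $(\lambda_t^+/\sigma_t^2)\wedge p_t$, where $p_t$ is the smallest $p\ge0$ with
$$(1-\ell p)\int_0^t(\lambda_s-\sigma_s^2p)^+\,ds\le\ell\,(N_{t-}+1).$$
The mean reversion speed, the volatility of the factor and the correlation do not enter.

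**Remark 15** (Power utility). Suppose that the coefficients are deterministic, that there are no jumps, and that the utility is $x^{1-\gamma}/(1-\gamma)$ with $0<\gamma\ne1$. Replace $\sigma^2$ by $\gamma\sigma^2$ in $\Phi$. As in [19],
$$X_T^{1-\gamma}=X_0^{1-\gamma}M_T\exp\Big((1-\gamma)\Big(\int_0^T\Phi_t(\pi^M_t)\,dt-D_T\Big)\Big)$$
for a positive martingale $M$ with mean one. The pathwise bounds of Theorems 5(a) and 10(a) therefore also bound the loss in the logarithm of the certainty equivalent.

## Appendix A. Proofs for a Single Crash

*Proof of Theorem 5(b).* We may assume $C>0$, and we take $r=0$.

*Step 1: a necessary condition.* Fix a constant $\sigma$. Suppose that a rule satisfies $L^1_T(\pi)\le Cm_T$ for every deterministic continuous $\lambda$. Fix such a path and $t<T$. Consider the path that agrees with it on $[0,t]$, moves linearly to $0$ during $[t,t+\delta]$, and then stays at $0$. The rule acts in the same way on $[0,t]$ in both markets. By (7), the benchmark of the modified path for horizon $T$ is $m_t+O(\delta)$. A crash at time $t$ and the limit $\delta\downarrow0$ therefore give $\mathbb E[J_t]\le Cm_t$.

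For $T'<T$ we have the identity
$$\int_0^{T'}\big(\Upsilon_t+(T-t)\dot A_t\big)\,dt=\int_0^{T'}J_t\,dt+(T-T')A_{T'}.$$
Taking expectations gives
$$\int_0^{T'}\min_{y\ge0}\big\{y+(T-t)g_t(y)\big\}\,dt\le C\Big[\int_0^{T'}m_t\,dt+(T-T')m_{T'}\Big].\tag{16}$$

*Step 2: the bubble.* Put $\alpha=1/(4\cos^2\theta)$ and $\Lambda=\log\frac T{T-T'}$. For $\varepsilon>0$ and $t\le T'$ let
$$a_t=\frac\alpha{T-t},\qquad\sigma^2=\frac{2\ell^2}\varepsilon,\qquad\lambda_t=\int q\,\vartheta(dq)+2\ell a_t,\tag{17}$$
and keep $\lambda$ constant after $T'$. Then
$$\Phi_t'(p)=2\ell a_t-\sigma^2p-\int\frac{pq^2}{1-pq}\,\vartheta(dq).$$
By (3), $h_t(\varepsilon y)\to2(a_t-y)^+$ as $\varepsilon\downarrow0$, uniformly for $t\le T'$ and bounded $y$. For small $\varepsilon$, both $h_t(\varepsilon y)$ and $g_t(\varepsilon y)$ vanish when $y\ge2a_{T'}$. Hence, uniformly on $[0,T']\times[0,\infty)$,
$$\varepsilon^{-1}g_t(\varepsilon y)\to\bar g_t(y):=\big((a_t-y)^+\big)^2.$$
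Consequently $m_t/\varepsilon$ converges uniformly to the benchmark $\bar m_t$ of $\bar g$. If (16) holds for all small $\varepsilon$, it therefore holds for $(\bar g,\bar m)$.

*Step 3: evaluation.* Completing the square gives
$$y+(T-t)\bar g_t(y)\ge\frac{\alpha-1/4}{T-t}.$$
So the left side of (16) for $\bar g$ is at least $(\alpha-\frac14)\Lambda$.

To bound $\bar m_t$, let $-\dot y_s=\bar g_s(y_s)$ with $y_t=0$. In the variables $v=(T-s)y_s$ and $u=\log\frac{T-s}{T-t}$, this equation reads
$$\frac{dv}{du}=v+\big((\alpha-v)^+\big)^2,\qquad v(0)=0.$$
Since $\alpha-\frac14=\frac14\tan^2\theta$, the solution reaches $\alpha$ at
$$u=\int_0^\alpha\frac{dv}{(v-\alpha+\frac12)^2+\frac14\tan^2\theta}=2\cot\theta\,\Big[\Big(\frac\pi2-\theta\Big)+\Big(2\theta-\frac\pi2\Big)\Big]=u_0.$$
For larger $u$ we have $v=\alpha e^{u-u_0}$, so $y$ is constant there. As $y$ is monotone,
$$\bar m_t\le\frac{\alpha e^{-u_0}}{T-t}.$$
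Thus (16) gives $(\alpha-\frac14)\Lambda\le C\alpha e^{-u_0}(\Lambda+1)$, that is,
$$C\ge C^*\frac{\Lambda}{\Lambda+1}.$$
Given $C<C^*$, choose $T'$ so that this fails. Then (16) fails for some $\varepsilon>0$, which does not depend on the rule. ∎

*Proof of Proposition 8.* Here $g_t=\sigma_t^2G$ for a fixed function $G$. Hence $m_t=F(\int_0^t\sigma_s^2\,ds)$, where $F'=G(F)$ and $F(0)=0$. In particular, $\dot m_t=g_t(m_t)$. The stated strategy is $\bar\pi(m_t)$, which stays below $\pi^M$. So $\Upsilon_t=A_t=m_t$.

Now let $\sigma$ be constant and $\ell\pi^M\le1$. A strategy with $L^1_T(\pi)\le Cm_T$ for all $T$ satisfies $\mathbb E[J_t]\le Cm_t$ for all $t$. Put $Q_t=g(m_t)/g(0)$ and $\eta_t=h(m_t)$, so that $\dot Q=-\eta Q$. Integration by parts and (4) give
$$
\begin{aligned}
2\int_0^TQ\,dm-Q_Tm_T&=\int_0^TQ_t\big(g(m_t)+\eta_tm_t\big)\,dt\\
&\le\mathbb E\Big[\int_0^TQ_t\eta_tJ_t\,dt+Q_TA_T\Big]\le C\int_0^TQ\,dm.
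\end{aligned}
$$
If $\ell\pi^M<1$, then $m_T$ converges to the first zero of $g$. If $\ell\pi^M=1$, then $m_T\to\infty$ and $Q_T=e^{-2m_T}$. In both cases $Q_Tm_T\to0$, so $C\ge2$. ∎

*Proof of Proposition 9.* Let $-h_t$ be the right derivative of $g_t$. Convexity alone gives (5) for $\kappa\in\{0,1\}$. Take $\psi(u)=e^{u-1}\wedge1$, so that $\kappa=\mathbf 1_{[0,1)}$. Both integrals in (11) then equal $1/e$. The proofs of Proposition 7 and Theorem 5(a) apply with this Lipschitz function $\psi$. They give $R\ge0$ for $C\ge e$.

Conversely, suppose that $R\ge0$. Setting $\Upsilon=R$ and $\dot A=g(R)$ gives $J=Cm$, so (16) holds. For $t\le T'$ take
$$g_t(y)=\frac1{T-t}\Big(\frac1{T-t}-y\Big)^+.$$
The left side of (16) is $\Lambda$. The substitution of Step 3 gives $dv/du=v+(1-v)^+$, and hence $m_t\le e^{-1}/(T-t)$. Therefore $C\ge e\Lambda/(\Lambda+1)$. Let $T'\uparrow T$. ∎

*Proof of Proposition 13.* Use the bubble (17), and let $0<\delta<\min\{T',T-T'\}$. Let $\xi$ and $U$ be uniform on $[0,T]$ and $[0,\delta]$. Take them independent of each other and of $W$, $\nu$ and the seed. Let $\zeta$ be the first point of the grid $U+\delta\mathbb Z$ after $\xi$. Its density equals $1/T$ on $[\delta,T]$.

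Let the excess return follow (17) up to $\zeta'=\zeta\wedge T'$, fall linearly to $0$ within time $\delta$, and then stay there. The filtration is generated by $W$, $\nu$ and the process $\mathbf 1_{\{\zeta\le t\}}$, with $U$ and the seed known at time $0$.

On $[0,\zeta']$ the rule acts as it does in the uninterrupted bubble, where its positions are independent of $\zeta$. A crash at $\zeta'$ and the computation of Step 1 give
$$L^1_T(\pi)\ge\frac1T\int_\delta^{T'}\min_{y\ge0}\{y+(T-t)g_t(y)\}\,dt.$$
For small $\varepsilon$ and $\delta$, this is at least $\varepsilon(\alpha-\frac14)\Lambda/(2T)$.

Now consider the pre-crash strategy that holds $\pi^M$ on $[0,\zeta']$ outside the grid, and nothing otherwise. It is predictable, and $A_T=O(\delta)$. Since $\ell\pi^M_t\le\varepsilon a_t$, for small $\varepsilon$ its exposure satisfies
$$\Upsilon_t\le2\varepsilon a_t\mathbf 1_{\{t<\zeta,\ t\le T'\}}.$$
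The process $M_t=\mathbf 1_{\{t<\zeta\}}/\mathbb P(\zeta>t\mid U)$, $t\le T'$, is a bounded martingale with mean one. Moreover, $\mathbb P(\zeta>t\mid U)\le2(T-t)/T$. Thus $\Upsilon_t\le4\varepsilon\alpha M_{t\wedge T'}/T$, and optional stopping gives
$$L^1_T\le4\varepsilon\alpha/T+O(\delta).$$
Choosing first $\Lambda$ large, then $\varepsilon$ small, and then $\delta$ small proves the claim. ∎

## Appendix B. Proof of Sharpness for an Unknown Number of Crashes

*Proof of Theorem 10(b).* We may assume $c,K'\ge0$. Take constant coefficients without jumps such that $a=-\log(1-\ell\pi^M)\in(0,\infty)$. Then
$$g(y)=\frac{\sigma^2}{2\ell^2}\big((e^{-y}-e^{-a})^+\big)^2,\qquad\tilde m_T=m_T\le a.$$
On $[0,a)$ we have $\rho b\le g''\le b$, where $b=g''(0)$ and $\rho=e^{-2a}/(2-e^{-a})$. Choose $a$ and $\delta>0$ so small that
$$\rho^2(1-2\delta)>c.$$
Put
$$I=h([\delta a,2\delta a]),\qquad\eta_0=\min I\ge\rho ba(1-2\delta),\qquad f(\eta)=\min_{y\ge0}\{g(y)+\eta y\}.$$
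For $\eta\in I$, the minimizer is $x(\eta)=h^{-1}(\eta)$, and $x'(\eta)\le-1/b$. Below, all $o(1)$ terms refer to $T\to\infty$ and do not depend on the strategy.

*Step 1: the gain from knowing $n$.* We claim that, uniformly in $n\ge1$ and $x\in[\delta a,2\delta a]$,
$$m^n_T\le nx+Tg(x)-\Big(\frac{\eta_0}{2b}-o(1)\Big)\log T.\tag{18}$$
Let $\hat N\le n$ and $\hat\eta\le h(0)$ be as in the proof of Proposition 4. Since $f(0)=0$, formula (8) reads $m^n_T=\hat{\mathbb E}\int_0^Tf(\hat\eta_t)\,dt$. Define
$$Y_t=x+\int_0^t2\varepsilon_s\,(d\hat N_s-\hat\eta_s\,ds),\qquad\varepsilon_t=\frac{\mathbf 1_{\{t\le\zeta\}}}{2b\,(T-t+\log T)},$$
where $\zeta$ is the first zero of $Y$. The jumps of $Y$ are upward, so $Y$ is a bounded nonnegative martingale. Integration by parts gives
$$\hat{\mathbb E}\int_0^T\hat\eta Y\,dt=\hat{\mathbb E}[Y_T\hat N_T]-2\,\hat{\mathbb E}\int_0^T\varepsilon\hat\eta\,dt\le nx-2\,\hat{\mathbb E}\int_0^T\varepsilon\hat\eta\,dt.$$
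Since $g'$ is $b$-Lipschitz and $2b(T-t)\varepsilon_t\le1$,
$$\hat{\mathbb E}\int_0^Tg(Y)\,dt\le Tg(x)+2b\,\hat{\mathbb E}\int_0^T(T-t)\varepsilon^2\hat\eta\,dt\le Tg(x)+\hat{\mathbb E}\int_0^T\varepsilon\hat\eta\,dt.$$
Testing the minimum that defines $f$ at $y=Y+\varepsilon$ gives
$$f(\hat\eta)\le g(Y)+\hat\eta Y+\varepsilon\hat\eta-\varepsilon h(Y)+\tfrac b2\varepsilon^2.$$
When we combine these three estimates, the terms $\varepsilon\hat\eta$ cancel. We obtain
$$m^n_T\le nx+Tg(x)-\hat{\mathbb E}\int_0^T\varepsilon_th(Y_t)\,dt+\frac1{8b\log T}.$$
By Chebyshev's inequality,
$$\hat{\mathbb P}(\zeta\le T)\le\frac{\operatorname{Var}Y_T}{x^2}\le\frac{h(0)}{b^2x^2\log T}=o(1).$$
Since $h$ is convex, Jensen's inequality gives
$$\hat{\mathbb E}\big[h(Y_t)\mathbf 1_{\{t\le\zeta\}}\big]\ge h(x)-h(0)\,\hat{\mathbb P}(\zeta\le T)\ge\eta_0-o(1).$$
Finally, $\int_0^T(T-t+\log T)^{-1}dt\sim\log T$. This proves (18).

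*Step 2: the cost of learning the crash frequency.* Let $\eta$ have a $C^1$ density on $I$ that vanishes at the endpoints and has finite Fisher information $\mathcal I$. Given $\eta$, let the crashes form a Poisson process $N$ with rate $\eta$. Take $(\eta,N)$ independent of $\mathcal F$. For any strategy put $x_t=\Upsilon_t\wedge a$. The strong convexity of $g$ on $[0,a]$ gives
$$\dot A_t+\eta\Upsilon_t\ge g(x_t)+\eta x_t\ge f(\eta)+\frac{\rho b}2\big(x_t-x(\eta)\big)^2.$$

The van Trees inequality [8] states that every estimator of $x(\eta)$ based on an observation with Fisher information $i(\eta)$ has mean square error at least
$$\frac{\mathbb E[x'(\eta)]^2}{\mathbb E[i(\eta)]+\mathcal I}.$$
The conditional law of $\eta$, given $\mathcal F$ and the crashes before $t$, depends only on $N_{t-}$. This Poisson observation has $i(\eta)=t/\eta$. Therefore
$$\mathbb E\big[(x_t-x(\eta))^2\big]\ge\frac1{b^2(t/\eta_0+\mathcal I)},$$
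and integration over $t$ yields
$$\mathbb E[D_T]=\mathbb E\int_0^T(\dot A_t+\eta\Upsilon_t)\,dt\ge T\,\mathbb E[f(\eta)]+\Big(\frac{\rho\eta_0}{2b}-o(1)\Big)\log T.\tag{19}$$

*Step 3: conclusion.* Suppose that for arbitrarily large $T$ some strategy satisfies
$$L^n_T(\pi)\le m^n_T+(c\log n+K')m_T\quad\text{for all }n\ge1.$$
Given $(\eta,N)$, the crashes form a deterministic scenario in $\Theta_n$ with $n=N_T\vee1$. Apply the supposed bound with this $n$, and apply (18) with $x=x(\eta)$. We have $\mathbb E[n\mid\eta]\le1+\eta T$ and $\mathbb E[\log n]\le\log(1+h(0)T)$. Since $m_T\le a$, this gives
$$\mathbb E[D_T]\le T\,\mathbb E[f(\eta)]+\Big(ca-\frac{\eta_0}{2b}+o(1)\Big)\log T.$$
Comparison with (19) yields
$$ca\ge\frac{(1+\rho)\eta_0}{2b}\ge\rho^2(1-2\delta)\,a.$$
This contradicts the choice of $a$ and $\delta$. ∎
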